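\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\whp}{w.h.p.}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\dep}{\operatorname{dep}}

\title{The Kochen--Specker Phase of Random Exact Cover}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a random instance of EC3, or Positive 1-in-3 SAT, can be satisfied by operators. Each variable is assigned an orthogonal projection on a Hilbert space, which may be infinite-dimensional, and the three projections in each clause must sum to the identity. With $r$ clauses per variable, we prove that \whp\ such a solution exists if $r<2/3$, and that \whp\ none exists if $r>0.918$. Knysh, Smelyanskiy and Morris showed that \whp\ there is no boolean solution if $r>0.644$. Combined with their bound, our result shows that a random instance with $0.644<r<2/3$ is \whp\ a Kochen--Specker configuration: projections can satisfy it, but truth values cannot.
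\end{abstract}

\section{Introduction}

The density at which a random formula becomes unsatisfiable may depend on what counts as a solution. Kochen and Specker~\cite{KS} found a system of constraints of the form ``exactly one of $x,y,z$'' which has no boolean solution, but which can be satisfied if truth values are replaced by projections. Such systems are usually designed by hand or found by computer search. We show that they are typical in a range of densities of the random model studied by Kalapala and Moore~\cite{KM}.

An EC3 formula is a collection of clauses, each a set of three variables. A random formula of density $r$ has $n$ variables and $\lfloor rn\rfloor$ independent, uniformly random clauses. Throughout, $r$ is fixed, and \whp\ means with probability tending to $1$ as $n\to\infty$. An \emph{operator solution} is a family of orthogonal projections $P_i$ on a nonzero Hilbert space such that
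\[
P_i+P_j+P_k=1\qquad\text{for every clause }\{i,j,k\}.
\]
Projections in the same clause are then mutually orthogonal, but others need not commute. A one-dimensional solution is an ordinary satisfying assignment. This notion appears as satisfiability via operators in~\cite{AKS}, as $C^*$-satisfiability in~\cite{PS}, and as the nonvanishing of a free hypergraph $C^*$-algebra in~\cite{Fritz}. It is undecidable in the worst case~\cite{Fritz}.

Boolean solutions exist \whp\ for $r<0.546$~\cite{KM}. Knysh, Smelyanskiy and Morris~\cite{Knysh} showed that \whp\ they do not exist for $r>0.644$, and the cavity method puts the transition near $0.626$~\cite{RSZ}. To our knowledge, no lower bound for operator solutions was known beyond the boolean one. Our main result passes the boolean \emph{upper} bound.

\begin{theorem}\label{thm:lower}
If $r<2/3$, a random EC3 formula of density $r$ \whp\ has an operator solution on a separable, possibly infinite-dimensional, Hilbert space.
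\end{theorem}

\begin{theorem}\label{thm:upper}
If $r>0.918$, a random EC3 formula of density $r$ \whp\ has no operator solution.
\end{theorem}

Theorem~\ref{thm:lower} and the bound of~\cite{Knysh} give the following. We use that bound only here, and have not repeated the numerical evaluation behind it.

\begin{corollary}
If $0.644<r<2/3$, a random EC3 formula of density $r$ \whp\ has an operator solution but no boolean solution.
\end{corollary}

In this range, then, the formula is unsatisfiable, but no argument that is valid for projections can show it. This rules out unit propagation, linear algebra over the reals, and noncommutative sums of squares of every degree.

The constant $2/3$ comes from a branching process. Each variable has on average $6r$ neighbors. When every variable is true with probability $1/3$, two variables in a clause have correlation $-1/2$. Squared correlations are therefore summable when $6r/4<1$, which is the Kesten--Stigum condition~\cite{KeSt}. Non-backtracking walks have been used to build \emph{vector} solutions of semidefinite relaxations on sparse graphs~\cite{BKM,DMOSS,BT}, and Gaussian fields on trees have been transferred to graphs of large girth by local approximation~\cite{CGHV}. We draw on both ideas. However, a vector solution only describes how the $P_i$ act on one state. We solve an infinite sequence of operator-valued problems of this kind, each exactly, and find an invariant which keeps the correlations from growing from one problem to the next. The results are stacked like the levels of a Fock space~\cite{VDN}.

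Two other lines of work are close to our question. Slofstra and Zhang~\cite{SZ} use small cancellation theory to obtain operator solutions of linear systems mod $p$ from girth and degree conditions. That method does not appear to extend to EC3, where some such formulas already fail by real linear algebra. Bene Watts, Helton and Zhao~\cite{BHZ} compare the quantum and classical transitions of random 3XOR games numerically, and conjecture that they coincide. Random quantum SAT~\cite{LMSS}, in which the variables are qubits and the constraints are random projectors, is a different problem.

\section{The lower bound}

We first prove a deterministic criterion, and then show that random formulas can be reduced to it.

A \emph{step} is a triple $(a,c,b)$, where $a$ and $b$ are distinct variables of the clause $c$. A \emph{path} of length $\ell\ge0$ is a sequence $i_0,c_1,i_1,\dots,c_\ell,i_\ell$ of steps with $c_s\ne c_{s+1}$. It \emph{visits} $i_0,\dots,i_\ell$, which need not be distinct. A \emph{cycle} of length $\ell$ is a cycle with $2\ell$ edges in the variable--clause incidence graph, and the \emph{girth} is the least length of a cycle. A \emph{binary tree} of depth $h$ consists of distinct variables $x_w$, indexed by the binary words $w$ with $|w|\le h$, together with the clauses $\{x_w,x_{w0},x_{w1}\}$ for $|w|<h$.

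\begin{theorem}\label{thm:det}
Fix $1<\beta<4$ and let $K$ be sufficiently large in terms of $\beta$. A formula $\psi$ has an operator solution on a separable Hilbert space if
\begin{enumerate}
\item[(i)] its girth exceeds $K^{2/3}$;
\item[(ii)] for every $\ell$, at most $K\beta^\ell$ paths of length $\ell$ start at any variable;
\item[(iii)] it contains no binary tree of depth $h=\lceil2\ln K\rceil$.
\end{enumerate}
\end{theorem}

Until Section~\ref{sec:random} we fix such a $\psi$, discard the variables that lie in no clause, and put $L=3h$. Implied constants depend only on $\beta$. By (i), neighborhoods of radius $O(L)$ are trees, and we use this without comment.

\subsection{Setting a variable false}

In terms of $X_i=3P_i-1$, we need self-adjoint operators with $X_i^2=X_i+2$ that sum to zero on each clause. The linear equations alone are solved by $X_i=0$. Setting a variable false changes its value to $-1$. Condition (iii) lets us repair the linear equations within a bounded distance.

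\begin{lemma}\label{lem:pref}
For each clause $c$ and each $a\in c$, one of the two steps $(a,c,b)$ can be declared \emph{preferred}, in such a way that no path consists of $h$ preferred steps.
\end{lemma}

\begin{proof}
Let $\dep(b,c)<h$ be the largest depth of a binary tree rooted at $b$ that does not use $c$. Prefer a step $(a,c,b)$ minimizing $\dep(b,c)$. Then $c$, with trees attached at its two variables other than $a$, is a binary tree of depth $\dep(b,c)+1$ rooted at $a$. It uses no other clause through $a$. Working backwards along a path of $h$ preferred steps, we would obtain a binary tree of depth $h$.
\end{proof}

For $a\in c$, define $\sigma^{c,a}(j)=(-1)^{\ell+1}$ if $j$ is reached from $a$ by a path of $\ell\ge0$ preferred steps that does not begin with $c$. Put $\sigma^{c,a}(j)=0$ otherwise. The support of $\sigma^{c,a}$ is a tree of depth less than $h$ along which the signs alternate. This gives two properties.
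\begin{enumerate}
\item[(S1)] On $c$, the function $\sigma^{c,a}$ is $-1$ at $a$ and $0$ elsewhere. On any other clause its values are $(0,0,0)$ or a permutation of $(1,0,-1)$.
\item[(S2)] A path of length at most $L$ which visits two variables of value $1$ also visits a variable of value $-1$.
\end{enumerate}

\subsection{Layers}

Our Hilbert space will be a direct sum of finite-dimensional layers. Informally, $Y_i$ below is the diagonal block of $X_i$ on a layer, and $Z_i$ marks the part of the layer which $X_i$ does not couple to the next one.

\begin{definition}
A \emph{layer} is a finite-dimensional Hilbert space $V$, with a self-adjoint operator $Y_i$ and a projection $Z_i$ for each variable, satisfying (L1) and (L2).
\begin{enumerate}
\item[(L1)] For each clause $\{i,j,k\}$, the space $V$ is an orthogonal sum of subspaces, each invariant under the six operators of that clause, and each of one of the kinds in Table~\ref{tab}.
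\end{enumerate}
For a step $e=(a,c,b)$, with $k$ the third variable of $c$, define the projections
\[
F_e=(1-Z_a)(1-Z_b)(1-Z_k),\qquad G_e=(1-Z_a)(1-Z_b)Z_k .
\]
\begin{enumerate}
\item[(L2)] If $e_1,\dots,e_\ell$ is a path with $\ell\le L$, and each $E_s$ is $F_{e_s}$ or $G_{e_s}$, then $E_1\cdots E_\ell=0$ whenever at least three of the factors are $G$'s.
\end{enumerate}
\end{definition}

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
kind & $(Z_i,Z_j,Z_k)$ & $(Y_i,Y_j,Y_k)$\\
\hline
closed & $(1,1,1)$ & operators with sum $0$\\
balanced & $(0,0,0)$ & $(0,0,0)$\\
biased (for some ordering of the clause) & $(0,0,1)$ & $(1,0,-1)$\\
\hline
\end{tabular}
\caption{The kinds of subspace allowed for a clause.}\label{tab}
\end{table}

Note that $Y_i$ commutes with $Z_i$, and restricts to a projection on $\ran(1-Z_i)$. The correlation across a step $e$ is
\[
T_e=-\tfrac12F_e-G_e .
\]
For a path $\gamma=e_1\cdots e_\ell$ put $T(\gamma)=T_{e_1}\cdots T_{e_\ell}$. For the path of length $0$ at $i$ put $T(\gamma)=1-Z_i$. On a biased subspace one variable is false, so the other two are perfectly anticorrelated. Condition (L2) says that this happens at most twice along a short path.

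The construction alternates between two lemmas.

\begin{lemma}\label{lem:gram}
For every layer $V$ there are a finite-dimensional Hilbert space $V'$ and maps $S_i:V\to V'$ such that $S_i^*S_j=T(\gamma)$ for every path $\gamma$ from $i$ to $j$ of length at most $4L$.
\end{lemma}

\begin{lemma}\label{lem:next}
For any such maps, $\sum_{i\in c}S_i=0$ for every clause $c$. Moreover, $V'$ can be made into a layer, with operators $Y_i'$ and $Z_i'$, so that
\begin{equation}\label{eq:rel}
Z_i'S_i=S_i,\qquad Y_i'S_i=S_i(1-Y_i),\qquad (Y_i')^2-Y_i'=2(Z_i'-S_iS_i^*).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Start with the layer $V_0=\mathbb C$, $Y_i=Z_i=0$, and apply the two lemmas repeatedly to get $V_1,V_2,\dots$. On $\bigoplus_tV_t$, let $Y_i$ and $Z_i$ act on each layer, and let $S_i$ map each layer to the next. We have $S_i^*S_i=1-Z_i$, so $S_iZ_i=0$. By~\eqref{eq:rel},
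\[
S_i^2=0,\qquad Y_iS_i+S_iY_i=S_i,\qquad Y_i^2=Y_i+2Z_i-2S_iS_i^* .
\]
The last identity holds on $V_0$ because every term vanishes there. All these operators have norm at most $1$. Put $X_i=Y_i+\sqrt2\,(S_i+S_i^*)$. Then
\[
X_i^2=Y_i^2+2(1-Z_i)+2S_iS_i^*+\sqrt2\,(S_i+S_i^*)=X_i+2 .
\]
The $X_i$ sum to zero on each clause, since the $Y_i$ and the $S_i$ do. Hence $P_i=(1+X_i)/3$ is an operator solution.
\end{proof}

\subsection{Realizing the correlations}

Here we prove Lemma~\ref{lem:gram}. All estimates are independent of the layer, and in particular of its dimension. We call a quantity \emph{negligible} if it is $O(K^{-A})$ for every fixed $A$.

Let $\tilde\psi$ be the universal cover of $\psi$, a forest. Pull back to it the operators $Z_i$, the preferred steps, and a fixed ordering of each clause. Let
\[
\mathcal K=\bigoplus_{i\in\tilde\psi}\ran(1-Z_i),\qquad
\mathcal S=\Big\{s\in\mathcal K:\ \sum_{i\in c}s_i=0\text{ for every clause }c\Big\},
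\]
and let $\Pi$ be the orthogonal projection onto $\mathcal S$. Let $T$ be the block matrix on $\mathcal K$ whose $(i,j)$ block is $T(\gamma)$, where $\gamma$ is the path from $i$ to $j$. Blocks between different components are zero.

An operator $M$ on $\mathcal K$ is \emph{local of range $R$} if $M(i,j)$ vanishes beyond distance $R$ and depends only on the image in $\psi$ of the path from $i$ to $j$. Put $V'=\bigoplus_{i\in\psi}\ran(1-Z_i)$. A local operator $M$ descends to an operator $\bar M$ on $V'$, whose $(i,j)$ block is the sum of the blocks of $M$ over all paths from $i$ to $j$ in $\psi$. The map $M\mapsto\bar M$ respects sums, products and adjoints. If $M$ has range $O(L)$ and blocks of norm at most $\epsilon$, then (ii) and the row and column sum bound give
\begin{equation}\label{eq:schur}
\|M\|,\ \|\bar M\|\le\epsilon K^{O(1)} .
\end{equation}
We will find a local $M$ which agrees with $T$ up to distance $4L$ and has $\bar M\ge0$.

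\paragraph{Decay.}
Fix $\theta$ with $1/2<\theta<1/\sqrt\beta$. For a path of length $\ell\le L$, expanding the product and using (L2) gives
\[
\|T(\gamma)\|\le\Big(1+2\ell+4\binom\ell2\Big)2^{-\ell}=(1+2\ell^2)2^{-\ell}.
\]
For $\ell=L$ this is at most $\theta^L$. Cutting a longer path into pieces of length $L$, we get $\|T(\gamma)\|=O(\theta^\ell)$ for all $\ell$.

Let $T^{(\ell)}$ be the part of $T$ at distance exactly $\ell$. We bound its norm as in Haagerup's inequality~\cite{Haag}. Root each component of $\tilde\psi$ at a variable, so that each clause has a parent and two children. A path takes $x$ steps up, then at most one step between siblings, then $y$ steps down. There are at most $2\ell+1$ such shapes of length $\ell$. For a fixed shape, either endpoint determines the top of the path. The corresponding matrix is therefore a direct sum of matrices with at most $K\beta^{x+1}$ block rows and $K\beta^{y+1}$ block columns, where $x+y\le\ell$. Thus
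\begin{equation}\label{eq:tail}
\|T^{(\ell)}\|=O\big(K(\ell+1)(\theta\sqrt\beta)^\ell\big),\qquad\text{and so}\qquad\|T\|=O(K).
\end{equation}

\paragraph{Positivity.}
We claim that
\begin{equation}\label{eq:gap}
\Pi\le T\le O(K)\,\Pi .
\end{equation}
Consider a clause $c$ with parent $a$ and children $b,b'$. Write $T_{ab}$ for $T_{(a,c,b)}$, and so on, and let $J_c=\frac{\sqrt3}2F_{(b,c,b')}+G_{(b,c,b')}$. Given vectors $u_o\in\ran(1-Z_o)$ at the roots and $u_c\in\ran J_c$ at the clauses, define $s=Uu$ recursively by
\[
s_o=u_o,\qquad s_b=T_{ba}s_a+J_cu_c,\qquad s_{b'}=T_{b'a}s_a-J_cu_c .
\]
Checking each kind of subspace in Table~\ref{tab} shows that $s_a+s_b+s_{b'}=0$ and that
\[
T_{ba}T_{ab}+J_c^2=1-Z_b,\qquad T_{ba}T_{ab'}-J_c^2=T_{bb'} .
\]
Each row of $U$ is finite. Adding the clauses one at a time, moving away from the roots, these identities give $UU^*=T$ block by block. So $U$ is bounded, by~\eqref{eq:tail}, and its range lies in $\mathcal S$.

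Conversely, every $s\in\mathcal S$ equals $Uu$ for some $u$. Take $u_c=(s_b-s_{b'})/\sqrt3$ on the balanced subspace, and $u_c=(s_b-s_{b'})/2$ on the biased subspaces where $Z_a=1$. Then $\|u_c\|^2\le\|s_b\|^2+\|s_{b'}\|^2$, so $\|u\|\le\|s\|$. Applying this to $s=\Pi v$ gives $\|\Pi v\|^2=\langle u,U^*v\rangle\le\|\Pi v\|\,\|U^*v\|$. This proves~\eqref{eq:gap}.

\paragraph{A local projection onto $\mathcal S$.}
Let $c=(a,b,b')$ be a clause, and let $w\in V$ be orthogonal to its closed subspace. We construct $\Gamma_cw\in\mathcal K$ which sums to $w$ on $c$ and to $0$ on every other clause.

Give $a$, $b$ and $b'$ the values $(1-Z_a)w$, $Z_aw$ and $0$. This is allowed, since $Z_bZ_aw=0$ by (L1). Now move outwards. Suppose that $x$ has the value $w_x$, and that a further clause through $x$ has the preferred step $e$ and the other step $e'$ out of $x$. Give their endpoints the values $-(F_e+G_e)w_x$ and $-G_{e'}w_x$. The clause sums to zero because $F_e+G_e+G_{e'}=1-Z_x$. By Lemma~\ref{lem:pref}, any path of length $L=3h$ has at least three steps that are not preferred. By (L2), all values at depth $L$ therefore vanish.

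Define
\[
\Phi s=s-\sum_c\Gamma_c\Big(\sum_{i\in c}s_i\Big).
\]
Then $\Phi$ is local of range $L$, maps $\mathcal K$ into $\mathcal S$, and is the identity on $\mathcal S$. Its blocks have norm $O(K)$, so $\|\Phi\|\le K^{O(1)}$ by~\eqref{eq:schur}.

\paragraph{A local square root.}
Put $\lambda=\ln K$ and $\eta=1/(2+2\|\Phi\|^2)$, so that $\eta\ge K^{-O(1)}$. Let $T_0$ be $T$ truncated to distance $\lambda^2$, and let
\[
A=\Phi(T_0-\eta)\Phi^* .
\]
Since $\Phi T\Phi^*=T$, \eqref{eq:tail} shows that $A$ differs from $T-\eta\Phi\Phi^*$ by a negligible amount in norm. Also $A=\Pi A\Pi$ and $0\le\eta\Phi\Phi^*\le\Pi/2$. By~\eqref{eq:gap}, the spectrum of $A$ lies in $\{0\}\cup I$, where $I=[1/4,O(K)]$.

Consider the ellipse through $1/8$ whose foci are the ends of $I$. Inside it, $x^{-1/2}$ is analytic and bounded by $\sqrt8$. The sum of its semi-axes, divided by half the length of $I$, is $\rho=1+\Theta(K^{-1/2})$. By Bernstein's theorem~\cite[Theorem 8.2]{Tref}, some real polynomial $f$ of degree $D$ is within $2\sqrt8\,\rho^{-D}/(\rho-1)$ of $x^{-1/2}$ on $I$. For $D=\lceil\sqrt K\lambda^2\rceil$ this error is negligible. Hence $B=Af(A)$ is self-adjoint and local of range $O(\sqrt K\lambda^4)$, we have $\Phi B=B$, and $\|B^2-A\|$ is negligible.

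\paragraph{Removing the error.}
The operator $\Delta=T-B^2-\eta\Phi\Phi^*$ has negligible norm and satisfies $\Phi\Delta\Phi^*=\Delta$. Let $\Delta_0$ be its truncation to distance $6L$, which is local and self-adjoint, and put
\[
M=B^2+\Phi(\eta+\Delta_0)\Phi^* .
\]
Since $\Phi$ has range $L$, the operators $\Phi\Delta_0\Phi^*$ and $\Phi\Delta\Phi^*=\Delta$ agree up to distance $4L$. So $M$ agrees \emph{exactly} with $T$ up to distance $4L$. By~\eqref{eq:schur}, $\|\bar\Delta_0\|$ is negligible and hence less than $\eta$. Therefore
\[
\bar M=\bar B^2+\bar\Phi(\eta+\bar\Delta_0)\bar\Phi^*\ge0 .
\]
The range of $M$ is $o(K^{2/3})$. So if $\gamma$ is a path in $\psi$ from $i$ to $j$ of length at most $4L$, then by (i) it is the only path contributing to $\bar M(i,j)$, and $\bar M(i,j)=T(\gamma)$. Let $S_i$ apply $1-Z_i$, include the result as the $i$th summand of $V'$, and apply $\bar M^{1/2}$. Then $S_i^*S_j=\bar M(i,j)$, which proves Lemma~\ref{lem:gram}.\qed

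\subsection{The next layer}

Here we prove Lemma~\ref{lem:next}. Each $S_i$ is a partial isometry, so $Q_i=S_iS_i^*$ is a projection. For a clause $c$, let $Q_c$ project onto $\sum_{i\in c}\ran S_i$. For $a\in c$, let $N_{c,a}=Q_c-Q_a$. Define
\begin{align*}
Y_j'&=S_j(1-Y_j)S_j^*+\sum_{(c,a)}\sigma^{c,a}(j)\,N_{c,a},\\
Z_j'&=Q_j+\sum_{(c,a):\ \sigma^{c,a}(j)=-1}N_{c,a}.
\end{align*}
In words, clause $c$ makes $a$ false on $\ran N_{c,a}$. We repair the linear equations there with $\sigma^{c,a}$, disregarding whatever was false in earlier layers.

\paragraph{One clause.}
On each subspace in (L1), the products $S_i^*S_j$ with $i,j\in c$ are scalars, so different subspaces have orthogonal images. On the closed subspace the three maps vanish. On the balanced subspace they act, up to isometry, by tensoring with three unit vectors at $120^\circ$ in a plane. On a biased subspace, ordered as in Table~\ref{tab}, $S_k=0$ and $S_i=-S_j$ is an isometry. It follows that $\sum_{i\in c}S_i=0$, and that
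\begin{equation}\label{eq:clause}
\sum_{j\in c}S_j(1-Y_j)S_j^*=\sum_{j\in c}N_{c,j}.
\end{equation}
Indeed, both sides equal $3/2$ on the span of the images of the balanced subspace, $1$ on the image of each biased subspace, and $0$ on the complement of $\ran Q_c$.

\paragraph{Orthogonality.}
Suppose that $\gamma$ is a path from $j$ to $a\in c$ of length less than $4L$, which does not end with $c$. The range of $N_{c,a}$ is spanned by the ranges of $(1-Q_a)S_b=S_b-S_aT_e$, for the two steps $e=(a,c,b)$. Since $S_j^*(S_b-S_aT_e)=T(\gamma e)-T(\gamma)T_e=0$, we have
\begin{equation}\label{eq:markov}
N_{c,a}S_j=0 .
\end{equation}

Now let $\tau$ be the set of clauses of a path of length between $1$ and $L$, and let $W_\tau=\sum_{c\in\tau}\ran Q_c$. Consider the clauses $c\notin\tau$ with a variable within distance $L$ of a variable of $\tau$. Let $a(c)$ be the variable of $c$ nearest to $\tau$, and put $W_c=\ran N_{c,a(c)}$. By~\eqref{eq:markov}, $W_c\perp W_\tau$. If $c'\ne c$ is another such clause, no farther from $\tau$ than $c$, then each variable of $c'$ is joined to $a(c)$ by a path of length at most $3L+1$ avoiding $c$. So $W_c\perp W_{c'}$ too. This gives an orthogonal decomposition
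\begin{equation}\label{eq:dec}
V'=W_\tau\oplus\bigoplus_cW_c\oplus W_{\rm rest}.
\end{equation}
Let $j$ be any variable of a clause in $\tau$. If $c\notin\tau$ and $\sigma^{c,a}(j)\ne0$, then $a=a(c)$. Hence $Y_j'$ and $Z_j'$ preserve $W_\tau$ and vanish on $W_{\rm rest}$. On $W_c$, the operator $Y_j'$ is the scalar $\sigma^{c,a(c)}(j)$, and $Z_j'$ is $1$ if this scalar is $-1$ and $0$ otherwise.

\paragraph{Proof of (L1) and~\eqref{eq:rel}.}
Take $\tau=\{c_0\}$ and $j\in c_0$. On $W_\tau=\ran Q_{c_0}$ we have $Z_j'=Q_j+N_{c_0,j}=1$ and $Y_j'=S_j(1-Y_j)S_j^*-N_{c_0,j}$. By~\eqref{eq:clause}, this subspace is closed. By (S1), each $W_c$ is balanced or biased, and $W_{\rm rest}$ is balanced. This proves (L1).

It also shows that $Q_j$ and the projections $N_{c,a}$ with $\sigma^{c,a}(j)\ne0$ are mutually orthogonal. So $Z_j'$ is a projection, $Z_j'S_j=S_j$, and
\[
Y_j'S_j=S_j(1-Y_j)(1-Z_j)=S_j(1-Y_j).
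\]
Finally, $S_j(1-Y_j)S_j^*$ is a projection dominated by $Q_j$, so
\[
(Y_j')^2-Y_j'=\sum_{(c,a)}\big(\sigma^{c,a}(j)^2-\sigma^{c,a}(j)\big)N_{c,a}=2(Z_j'-Q_j).
\]

\paragraph{Proof of (L2).}
Let $\tau$ come from the path $i_0,c_1,\dots,c_\ell,i_\ell$. Let $E_1,\dots,E_\ell$ be as in (L2), formed from the $Z_j'$, with at least three $G$'s. Each $E_s$ preserves the decomposition~\eqref{eq:dec}. We show that $E_\ell\cdots E_1$, the adjoint of the product in (L2), vanishes on every summand.

On $W_{\rm rest}$, every $G$ is zero.

On $W_c$, all the factors are scalars. Write $\sigma=\sigma^{c,a(c)}$. If the product is nonzero, the path visits no variable with $\sigma=-1$. By (S2), it then visits at most one variable with $\sigma=1$. But a nonzero factor $G$ requires $\sigma=-1$ at the third variable of its step, and hence, by (S1), $\sigma=1$ at one of its endpoints. So at most two factors are $G$'s, a contradiction.

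For $W_\tau$, put $R_s=\sum_{t>s}\ran N_{c_t,i_{t-1}}$. Since $Q_{c_t}=Q_{i_{t-1}}+N_{c_t,i_{t-1}}$ and $i_{t-1}\in c_{t-1}$, we have $W_\tau=\ran Q_{c_1}+R_1$. By~\eqref{eq:dec} for the single clause $c_s$, the factor $E_s$ annihilates $\ran Q_{c_s}$ and is a scalar on each summand of $R_s$. So it maps $\ran Q_{c_s}+R_s$ into $R_s$. For $s<\ell$ this is contained in $\ran Q_{c_{s+1}}+R_{s+1}$, and $R_\ell=0$. Thus the product vanishes on $W_\tau$, which proves Lemma~\ref{lem:next}.\qed

\subsection{Random formulas}\label{sec:random}

We now prove Theorem~\ref{thm:lower}. Choose constants with $\max(1,3r)<d<2$ and $2d<\beta_0<\beta<4$. Let $\phi$ contain each possible clause independently with probability $p=2d/n^2$. It has $(d/3+o(1))n$ clauses \whp, so it can be coupled to contain the random formula of density $r$ \whp\ It therefore suffices to satisfy $\phi$. Put $g=\lceil(\ln n)^{3/4}\rceil$, and call a cycle \emph{short} if its length is at most $g$. By the variables of a cycle we mean all the variables in its clauses.

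\begin{lemma}\label{lem:random}
There is a constant $C$ such that \whp\ $\phi$ has the following properties.
\begin{enumerate}
\item[(a)] Every connected set of at most $10g$ clauses contains at most one cycle.
\item[(b)] If $\Lambda$ is a single variable or the set of variables of a short cycle, and $\ell\le g$, then at most $C(\ln n)\beta_0^\ell$ variables lie at distance $\ell$ from $\Lambda$.
\item[(c)] There is no binary tree of depth $h_0=\lceil\log_2\ln n+C\rceil$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A connected set of $t$ clauses with two cycles spans at most $v=2t-1$ variables. The expected number of sets of $t$ clauses on $v$ variables is at most
\[
\Big(\frac{en}v\Big)^v\Big(\frac{ev^3p}{6t}\Big)^t\le\frac{2t}n\,27^t .
\]
The sum over $t\le10g$ is $o(1)$.

(b) In the case of a cycle, condition on its clauses being present. Breadth-first search from $\Lambda$ is dominated by a branching process $(z_\ell)$ with $z_0\le2g$ and offspring $\xi=2\,{\rm Bin}(\binom n2,p)$. For some constant $t_0>0$ and all $0\le t\le t_0$,
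\[
\mathbb E\,e^{t\xi}\le\exp\big(d(e^{2t}-1)\big)\le e^{\beta_0t}.
\]
By induction, $\mathbb E\exp(t_0z_\ell/\beta_0^\ell)\le e^{2t_0g}$. For large $C$, Markov's inequality bounds the failure probability by $n^{-3}$. There are $n$ variables, and the expected number of short cycles is at most $\sum_{\ell\le g}(n^2p)^\ell=n^{o(1)}$, so a union bound applies.

(c) Let $q_j$ be the probability that a given variable $a$ is the root of a binary tree of depth $j$. Delete $a$, and count the pairs $\{b,b'\}$ which are roots of disjoint binary trees of depth $j$. By the van den Berg--Kesten inequality~\cite{BK}, the expected count is at most $n^2q_j^2/2$. The clauses through $a$ are independent of this count, so Jensen's inequality gives, for large $n$,
\[
q_{j+1}\le1-(1-p)^{n^2q_j^2/2}\le1-e^{-2q_j^2}.
\]
We have $1-e^{-2q^2}<q$ on $(0,1]$. Indeed, for $0<q<1$ the ratio $-q^{-2}\ln(1-q)$ is at least $1/q+1/2+q/3+q^2/4$, which decreases to $25/12>2$. So $2q_j\le1/e$ after a bounded number of steps. From then on $2q_{j+1}\le(2q_j)^2$, and hence $q_{h_0}\le n^{-2}$ for large $C$.
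\end{proof}

Assume (a)--(c). By (a), short cycles have disjoint sets of variables, and each clause of a short cycle has a variable in no other clause of that cycle. Also by (a), no path of length between $1$ and $g$ which avoids the clauses of short cycles has both ends among the variables of short cycles.

We collapse each short cycle to a single clause. Color its variables with three colors so that each of its clauses receives all three: first color the shared variables properly around the cycle, and then the private ones. Identify the variables of this cycle that have the same color, and call the resulting clause a \emph{hub}. Let $\psi$ be the new formula. Every other clause contains at most one hub variable, so it still has three variables. An operator solution of $\psi$ pulls back to one of $\phi$. It remains to check the conditions of Theorem~\ref{thm:det}, with $K=3C\ln n$.

A path in $\psi$ which uses no hub, and visits no hub variable except at its ends, lifts to $\phi$. So no such path of length between $1$ and $g$ joins two hub variables. Hence distinct hubs are more than $g$ apart, and no short cycle of $\psi$ passes through a hub variable. Any other short cycle of $\psi$ would come from $\phi$ and would have been collapsed. The girth of $\psi$ thus exceeds $g>K^{2/3}$, giving (i).

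For (ii), let $\ell\le\ell_0=\lfloor g/3\rfloor$. The paths of length $\ell$ from a variable $i$ are geodesics with distinct endpoints, and together they meet at most one hub. Note that collapsing does not increase distances. If such a path visits no hub variable, its endpoint is therefore at distance $\ell$ from $i$ in $\phi$. Otherwise, let $x$ be the distance from $i$ to the hub. The endpoint is at distance $\ell-x$ or $\ell-x-1$ from the hub, and at the same distance from the corresponding cycle in $\phi$. By (b), there are at most $K\beta_0^\ell$ paths in all. Since $K\beta_0^{\ell_0}\le\beta^{\ell_0}$ for large $n$, cutting longer paths into pieces of length $\ell_0$ gives (ii) for every $\ell$.

For (iii), note that $h=\lceil2\ln K\rceil$ satisfies $h_0+2\le h<g/2$ for large $n$. A binary tree of depth $h$ in $\psi$ would meet at most one hub, and so contain at most three hub variables. One of its four subtrees of depth $h-2$ would avoid them and lie in $\phi$, contradicting (c). This completes the proof of Theorem~\ref{thm:lower}.\qed

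\section{The upper bound}

Raymond, Sportiello and Zdeborov\'a~\cite{RSZ} refute EC3 above density $0.918$ by reducing the clauses mod $2$. That reduction assumes that the variables commute, but an argument over the reals reaches the same density. We use the following known fact about the $2$-core~\cite{DM,Molloy}: at any density above the 3-XORSAT threshold $0.9179\ldots$, there is \whp\ a subformula with $\Omega(n)$ more clauses than variables.

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Add the clauses one at a time, and represent $\{i,j,k\}$ by the sum $e_i+e_j+e_k$ of standard basis vectors in $\mathbb R^n$. Call a clause \emph{dependent} if it lies in the span of the earlier ones. By the fact above, there is an $\epsilon>0$ such that \whp\ at least $\epsilon n$ of the first $0.918n$ clauses are dependent.

Call $i$ and $j$ \emph{twins} if $e_i-e_j$ lies in the current span. This is an equivalence relation whose classes only merge as clauses are added. For a given pair $i,j$, all the variables $k$ with $e_i+e_j+e_k$ in the span are twins. So while every class has at most $\epsilon n/4$ members, the next clause is dependent with probability at most $\epsilon/2$. By a Chernoff bound, \whp\ fewer than $\epsilon n$ dependent clauses arrive in this way among the first $0.918n$. Hence \whp\ some class has more than $\epsilon n/4$ members by then. One of the remaining $\Omega(n)$ clauses \whp\ lies inside this class.

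In an operator solution, the operators $P_i-1/3$ sum to zero on every clause, so twins have equal projections. That last clause then reads $3P=1$, which no projection on a nonzero space satisfies.
\end{proof}

\section{Conclusion}

We have shown that the transition for operator solutions of random EC3, if it is sharp, lies between $2/3$ and $0.918$, and so above the boolean upper bound $0.644$.

The absence of negations matters. With random negations, 1-in-3 SAT has its boolean threshold at $r=1/3$~\cite{ACIM}. Above it there is \whp\ a variable for which both values are refuted by unit propagation~\cite[Section II A]{RSZ}. Applied to an eigenvector of that variable's projection, the same deductions rule out operator solutions. That model therefore has no Kochen--Specker phase.

We do not know whether $2/3$ is the true threshold for EC3. Nor do we know whether, for $0.644<r<2/3$, there are solutions in finite dimension, or in an algebra with a trace. Either would give a perfect entangled strategy for the associated nonlocal game (with commuting operators in the second case)~\cite{PS}, which Theorem~\ref{thm:lower} does not provide.

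\end{document}
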